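# The Delay Penalty of Faster Links in Overloaded Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wu and Modiano showed that rate-proportional policies minimize queueing delay in overloaded multi-stage networks, and that raising link rates can increase the delay. We determine how large the increase can be. The model is theirs: one class of fluid, FIFO buffers that start empty, and constant arrivals that persist. Suppose every link carries between $1$ and $\kappa$ times its rate under a rate-proportional policy. If the routing fractions are preserved and that policy keeps the middle layers empty, we find the exact worst-case ratio of average delays for every number of layers $L$. It increases to $1/(2-\kappa)$ if $\kappa<2$, grows like $\sqrt{L/2}$ if $\kappa=2$, and grows exponentially if $\kappa>2$. The threshold extends to arbitrary topologies with fixed routing fractions and time-varying service: the $p$-th moment of the delay has a topology-independent bound exactly when the peak load is below $1+1/p$. If the routing fractions may change, the worst case is exponential in $L$ for every $\kappa>1$. We determine the exponent, which is asymptotic to $(\ln\kappa)^2$ as $\kappa\to1$.

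## I. Introduction

When demand stays above capacity, throughput no longer determines delay. Two policies can have the same total backlog at every instant and very different average delays, because one of them lets late packets overtake early ones. Wu, Wu and Modiano [1] studied this setting in a multi-stage fluid model. They found that a policy with maximum throughput minimizes delay if all nodes of a layer have the same ratio of inflow to outflow, and they called such policies *rate-proportional*. Their examples and simulations show that running some links faster can make the delay worse.

We ask how much worse. Rate-proportionality is a system of equalities, and an implementation will miss it: rates are rounded up, and links are given headroom. Errors at successive layers multiply along the path of a packet. It is therefore unclear whether any fixed tolerance is safe in a deep network.

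A $2\times1$ network illustrates the question. Two ingress nodes each receive packets at rate $2$ and feed an egress node of rate $2$. The link rates $(1,1)$ are rate-proportional, and a packet that arrives at time $t$ leaves at time $2t$. Under the rates $(1,2)$ it leaves at $3t$ or $1.5t$, depending on its ingress node. Doubling one link leaves the throughput unchanged and raises the average delay by $25\%$. We show that speedups by a factor of two can raise it without limit in deep trees, while speedups by any smaller fixed factor cannot.

Earlier work treats neighboring questions. Throughputs and queue growth rates in overload are well understood [2]–[4]. The severity of Braess's paradox in fluid queues [5] and the effect of bounded latency perturbations [6] have been studied under selfish routing, which plays no role here. For underloaded networks with many classes, Charny and Le Boudec [7] bound the FIFO delay below a utilization threshold that tends to zero with the hop count. Our threshold lies inside the overloaded regime and does not depend on the hop count. The extremal delay law that we meet is that of the overloaded processor-sharing queue with exponential service, whose fluid behavior is known [8], [9]. To our knowledge, its extremality among FIFO networks is new, as are the worst-case bounds below.

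Our contributions are the following.

(i) For speedups that preserve the routing fractions of a rate-proportional policy with empty middle layers, we compute the exact worst-case delay ratio at every depth. It has a phase transition at $\kappa=2$.

(ii) For $\kappa<2$, we give the best depth-independent bound for such speedups of an arbitrary rate-proportional policy, in terms of the overload absorbed by its middle layers.

(iii) We prove a sharp tail bound for single-class FIFO fluid networks with fixed routing fractions, allowing cycles and dynamic service rates.

(iv) For static speedups that alter the routing fractions, we find the exact exponential growth rate of the worst case.

Section II sets up the problem. Section III proves (i) and (ii), Section IV proves (iii), and Section V proves (iv). Section VI discusses further consequences and the assumptions. Two constructions and one calculation are in the appendix.

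## II. Models, Definitions and Problem Formulation

### A. Network Model

A multi-stage network has layers $\mathcal V_1,\dots,\mathcal V_L$, where $L\ge2$, and links from each layer to the next. Fluid arrives at $v\in\mathcal V_1$ at rate $\lambda_v>0$, and $v\in\mathcal V_L$ has service rate $\mu_v>0$. Write $\lambda$ and $\mu$ for the totals, and assume $\rho:=\lambda/\mu>1$. Buffers are unlimited, FIFO, and empty at time $0$.

We describe a static policy by the rates $\mathbf g=(g_{vw})$ that the links actually carry. The inflow $x_v$ and outflow $y_v$ of each node satisfy $0<y_v\le x_v$, and $y_v=\min\{x_v,\mu_v\}$ at the egress layer. A packet leaving $v$ takes link $(v,w)$ with probability $g_{vw}/y_v$, independently of its past.

### B. Queueing Delay Characterization

As in [1], $\bar D_{\rm avg}$ is the mean delay of the packets that arrive in $[0,T]$. The mean over those entering at node $i$ is $\bar D_i$, and $\bar D_{\max}=\max_i\bar D_i$. Arrivals continue after time $T$, as they do in the delay formulas of [1].

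A packet that reaches $v$ at time $t$ is preceded by $x_vt$ units of fluid, so it leaves at time $tx_v/y_v$. Define its *stretch* by $S=\prod_v x_v/y_v$, with the product taken over its path. Then
$$\bar D_{\rm avg}=\frac T2\,(\mathbb ES-1).$$

**Definition 1** ([1]). A policy $\mathbf g^*$ is *rate-proportional* with ratios $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_L)$, $\gamma_l\ge1$, if $x_v^*=\gamma_ly_v^*$ on $\mathcal V_l$ for every $l$, and $y_v^*=\mu_v$ on $\mathcal V_L$.

Such a policy has $S\equiv\prod_l\gamma_l=\rho$, so its average delay is $D^*=\frac T2(\rho-1)$. This is the minimum over static policies [1]. Indeed, $\lambda\,\mathbb E[1/S]$ is the throughput, so Jensen's inequality gives $\mathbb ES\ge\rho$.

We write $\Gamma=\gamma_2\cdots\gamma_{L-1}$. Thus $\Gamma=1$ means that $\mathbf g^*$ builds no backlog in the middle layers.

### C. Problem Formulation

Fix $\kappa=1+\varepsilon>1$ and a rate-proportional policy $\mathbf g^*$. Delete the links that it does not use.

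**Definition 2.** A policy $\mathbf g$ is a *link speedup* of $\mathbf g^*$ by $\kappa$ if every *speed* $u_{vw}:=g_{vw}/g^*_{vw}$ lies in $[1,\kappa]$. It is a *node speedup* if, in addition, $u_{vw}$ depends only on $v$.

Node speedups are the speedups that preserve the routing fractions. The two notions coincide in a fan-in tree, where every non-egress node has one outgoing link. Every speedup has throughput $\mu$, and hence the same total backlog as $\mathbf g^*$ at all times.

Divide the rates $y_v^*$ and $g_{vw}^*$ by the total outflow of the layer of $v$, and call the results $f_v$ and $f_{vw}$. By Definition 1, $f$ is a conserved flow of value one. Conversely, such a flow and a vector $\boldsymbol\gamma$ specify a network and a rate-proportional policy, up to scale. Let $\mathbb E_f$ refer to the Markov path $(v_1,\dots,v_L)$ with initial law $f_v$ and transition probabilities $f_{vw}/f_v$.

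Put $u_v^-=x_v/x_v^*$ and $u_v^+=y_v/y_v^*$. These are the $f$-weighted mean speeds into and out of $v$, except that $u^-_v=1$ on $\mathcal V_1$ and $u_v^+=1$ on $\mathcal V_L$. The constraint $y_v\le x_v$ becomes
$$u_v^+\le\gamma_l\,u_v^-,\qquad v\in\mathcal V_l. \tag{1}$$
Under $\mathbf g$, link $(v,w)$ is chosen with probability $(f_{vw}/f_v)(u_{vw}/u_v^+)$, and $x_v/y_v=\gamma_lu_v^-/u_v^+$. Therefore
$$R:=\frac{\mathbb ES}{\rho}=\mathbb E_f\prod_{l=1}^{L-1}\frac{u_{v_lv_{l+1}}\,u^-_{v_{l+1}}}{(u^+_{v_l})^2},
\qquad
\frac{\bar D_{\rm avg}}{D^*}=\frac{\rho R-1}{\rho-1}. \tag{2}$$
The number $R$ is the factor by which the speedup increases the mean departure time. Our problem is to maximize the quantities in (2).

## III. Delay Penalty of Node Speedups

For a node speedup, (2) can be evaluated layer by layer. Set $h_v=1$ on $\mathcal V_1$, and at later layers set
$$h_w=u_w^-\sum_v\frac{f_{vw}}{f_w}\,\frac{h_v}{u_v^+},
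\qquad\text{where}\quad u_w^-=\sum_v\frac{f_{vw}}{f_w}\,u_v^+ . \tag{3}$$
Then $R=\sum_{w\in\mathcal V_L}f_wh_w$.

### A. Policies with Empty Middle Layers

The worst networks turn out to be the following trees. Given $b_1,\dots,b_{L-1}\in(0,1)$, the *comb* has a spine $v_1,\dots,v_L$ with $f_{v_L}=1$ and $f_{v_l}=(1-b_l)f_{v_{l+1}}$. Node $v_{l+1}$ receives the rest of its flow from a *tooth*, a private path that starts at its own ingress node. We take $\boldsymbol\gamma=(\kappa,1,\dots,1)$, speed $1$ on the spine, and speed $\kappa$ on the teeth. These speeds satisfy (1).

**Theorem 1.** *Define $K_1=1$ and*
$$K_{l+1}=K_l+\frac{\big(1-(2-\kappa)K_l\big)^2}{4(\kappa-1)K_l}. \tag{4}$$
*Over all $L$-layer networks, rate-proportional policies with $\Gamma=1$, and node speedups by $\kappa$, the maximum of $\bar D_{\rm avg}/D^*$ is $K_L$. It is attained by a comb. As $L\to\infty$,*
$$
\begin{cases}
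K_L\uparrow\dfrac1{2-\kappa}, & \kappa<2,\\[2mm]
K_L\sim\sqrt{L/2}, & \kappa=2,\\[1mm]
K_L\sim C_\kappa\Big(\dfrac{\kappa^2}{4(\kappa-1)}\Big)^{L}\ \text{ for some } C_\kappa>0, & \kappa>2.
\end{cases}
$$

*Proof.* **Step 1: the recursion.** Put $s_l=1-(1-\varepsilon)K_l$. We have
$$b+(1-b)(1+\varepsilon b)K_l=K_l+bs_l-\varepsilon b^2K_l .$$
This quadratic is maximal at $b_l=s_l/(2\varepsilon K_l)$, where it equals $K_{l+1}=K_l+b_ls_l/2$. Since $K_l\ge1$, we have $b_l\le\frac12$. Since $s_1=\varepsilon$ and $s_{l+1}=s_l\big(1-(1-\varepsilon)b_l/2\big)$, induction gives $s_l>0$ and $b_l>0$. Hence
$$K_{l+1}=\max_{0\le b\le1}\big\{b+(1-b)(1+\varepsilon b)K_l\big\}. \tag{5}$$
In particular, $K_l$ is nondecreasing in $\kappa$.

Let $R_l=(1+\varepsilon K_l)/\kappa$, so that $R_1=1$. Let $A_l$ be the affine function with $A_l(1)=R_l$ and $A_l(\kappa)=1/\kappa$. Substituting $u=1+\varepsilon b$ in (5) gives
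$$R_{l+1}=\max_{1\le u\le\kappa}uA_l(u).$$
Also $A_l\le A_{l+1}$ on $[1,\kappa]$, because $R_l\le R_{l+1}$.

**Step 2: the upper bound.** We claim that
$$h_v/u_v^+\le A_l(u_v^+),\qquad v\in\mathcal V_l,\ l<L. \tag{6}$$
For $l=1$, this says that $1/u$ lies below its chord on $[1,\kappa]$. Assume (6) for layer $l$, and let $w\in\mathcal V_{l+1}$. Since $A_l$ is affine, (3) gives
$$h_w\le u_w^-A_l(u_w^-)\le R_{l+1}. \tag{7}$$
So the inequality $h_w/u\le A_{l+1}(u)$ holds at $u=1$ and at $u=u_w^-$. By convexity of $1/u$, it holds between these points. If $l+1<L$, then $u_w^+\in[1,u_w^-]$ by (1) and $\Gamma=1$. This proves (6). Applying (7) at the last layer gives $R\le R_L$.

If $\rho\ge\kappa$, then
$$\frac{\bar D_{\rm avg}}{D^*}\le\frac{\rho R_L-1}{\rho-1}\le\frac{\kappa R_L-1}{\kappa-1}=K_L .$$
If $\rho<\kappa$, then (1) bounds every speed by $\gamma_1\le\rho$. The policy is then a speedup by $\rho$, and the bound follows from monotonicity in $\kappa$.

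**Step 3: attainment.** Take the comb with the maximizers $b_l$ from Step 1. On the teeth $h=1$. On the spine, (3) gives inductively
$$h_{v_{l+1}}=(1+\varepsilon b_l)\,A_l(1+\varepsilon b_l)=R_{l+1}.$$
Since $\rho=\kappa$, the delay ratio is $K_L$.

**Step 4: growth.** For $\kappa<2$, the inequality $s_l>0$ bounds the increasing sequence $K_l$ by $1/(2-\kappa)$. This is the only fixed point of (4), so it is the limit. For $\kappa=2$, we have $K_{l+1}^2=K_l^2+\frac12+\frac1{16K_l^2}$, so $K_L^2\sim L/2$. For $\kappa>2$,
$$K_{l+1}=\frac{\kappa^2}{4\varepsilon}K_l+\frac{\varepsilon-1}{2\varepsilon}+\frac1{4\varepsilon K_l}.$$
The multiplier exceeds one, and the other terms are positive and bounded. This gives the last case. ∎

For $L=2$, the bound $R\le(1+\kappa)^2/(4\kappa)$ is the classical Kantorovich inequality. One might expect a factor of this size at every layer. Theorem 1 shows that below $\kappa=2$ the accumulated factor stays bounded. For example, $10\%$ headroom raises the average delay by at most one ninth, at any depth.

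The reason is dilution. To be queued again, a delayed stream must merge with faster traffic, and this lowers its share of the total. Merging in a small fraction $b$ multiplies its stretch by $1+\varepsilon b$ and its share by $1-b$. The product can exceed one only if $\varepsilon>1$.

### B. General Rate-Proportional Policies

The minimum delay $D^*$ does not depend on how the overload is divided among the layers [1]. The sensitivity to speedups does.

**Theorem 2.** *Let $\kappa=1+\varepsilon<2$ and $\eta=2\varepsilon/(1-\varepsilon)$. Every node speedup by $\kappa$ of a rate-proportional policy satisfies*
$$R\le\frac{\Gamma^{\eta}}{1-\varepsilon^2}. \tag{8}$$
*For each $\Gamma\ge1$, the right side is the supremum of $R$ over all depths, networks and policies with that value of $\Gamma$. This remains true among fan-in trees.*

*Proof of (8).* Let $\psi(u)=u(2-u)$. On $[1,\kappa]$ it decreases from $1$ to $1-\varepsilon^2$, and
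$$-\frac{u\psi'(u)}{\psi(u)}=\frac{2u-2}{2-u}\le\eta .$$
So (1) implies $\psi(u_w^-)\le\gamma_l^\eta\,\psi(u_w^+)$ at each node $w$ of a middle layer $l$.

Put $C_l=(\gamma_2\cdots\gamma_l)^\eta/\psi(\kappa)$. We claim that $h_v\le C_l\psi(u_v^+)$ on $\mathcal V_l$ for $l<L$. This is clear for $l=1$. If it holds for layer $l$, then $h_v/u_v^+\le C_l(2-u_v^+)$, and (3) gives $h_w\le C_l\psi(u_w^-)$ on $\mathcal V_{l+1}$. At a middle layer this is at most $C_{l+1}\psi(u_w^+)$, which proves the claim. At the last layer it is at most $C_{L-1}$, which proves (8). ∎

The matching construction is in Appendix A. For $\kappa\ge2$ no depth-independent bound exists, already for $\Gamma=1$.

## IV. Dynamic Policies in General Networks

We now show that the threshold does not depend on layers or on static rates.

### A. A Tail Bound

Consider any finite set of nodes, with constant external arrival rates $\lambda_v\ge0$ of total $\lambda$. Fluid leaving $v$ moves to $w$ with fixed probability $P_{vw}$ and exits with probability $p_v=1-\sum_wP_{vw}$. Cycles are allowed, but $P$ has spectral radius less than one. The *offered rates* are the row vector $\boldsymbol\omega$ that solves $\boldsymbol\omega=\boldsymbol\lambda+\boldsymbol\omega P$. We discard nodes with $\omega_v=0$.

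The network starts empty. The cumulative departures $Y_v(\tau)$ are continuous and nondecreasing, with $Y_v(0)=0$. They satisfy $Y_v\le X_v$, where
$$X_v(\tau)=\lambda_v\tau+\sum_wY_w(\tau)P_{wv}.$$
It follows that $Y_v(\tau)\le\omega_v\tau$.

**Definition 3.** For $\sigma>1$, the network has *peak load at most $\sigma$* if $Y_v(\tau)\ge\omega_v\tau/\sigma$ for all $v$ and $\tau$.

This holds whenever each node $v$ serves at rate at least $\omega_v/\sigma$ while backlogged, however that rate varies. To see this, fix a finite horizon and let $e_v\ge0$ be the maximum of $\omega_v\tau/\sigma-Y_v(\tau)$ over it. If $s\le\tau$ is the last time at which $v$ was empty, then
$$Y_v(\tau)\ge X_v(s)+\omega_v(\tau-s)/\sigma\ge\omega_v\tau/\sigma-(\mathbf eP)_v .$$
Thus $\mathbf e\le\mathbf eP$, and iterating gives $\mathbf e=\mathbf 0$.

Fix $t>0$, and call fluid *old* if it entered the network by time $t$. Its cumulative arrivals and departures obey the FIFO equations
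$$
\begin{aligned}
X_v^o(\tau)&=\lambda_v\min\{\tau,t\}+\sum_wY_w^o(\tau)P_{wv},\\
Y_v^o(\tau)&=X_v^o(s)\qquad\text{whenever } s\le\tau \text{ and } X_v(s)=Y_v(\tau).
\end{aligned} \tag{9}
$$
On $[0,t]$ we have $X^o=X$. For $\tau\ge t$, let $N(t,\tau)$ be the amount of old fluid still in the network, and let $q(\tau)$ be the total backlog.

**Theorem 3.** *If such a network has peak load at most $\sigma$, then for all $\tau\ge t>0$,*
$$N(t,\tau)\le q(\tau)\,(t/\tau)^{\sigma/(\sigma-1)}. \tag{10}$$

*Proof.* Put $\alpha=\sigma/(\sigma-1)$ and
$$N_v(\tau)=\omega_vt-Y^o_v(\tau),\qquad B_v(\tau)=\omega_v\tau-Y_v(\tau).$$
These are the amounts of service at $v$ still owed to old fluid and to all fluid present. Define
$$\Delta_v=\sup_{\tau\ge t}\big[N_v(\tau)-B_v(\tau)(t/\tau)^\alpha\big]^+\le\omega_vt .$$

Fix $v$ and $\tau\ge t$, and choose $s\le\tau$ with $X_v(s)=Y_v(\tau)$. The function
$$G(r)=\big(\omega_vr-Y_v(\tau)\big)(t/r)^\alpha$$
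has nonnegative derivative for $0<r\le\sigma Y_v(\tau)/\omega_v$. By Definition 3, this range contains $(0,\tau]$.

If $s\le t$, then (9) gives $Y_v^o(\tau)=Y_v(\tau)$. Hence $N_v(\tau)=G(t)\le G(\tau)$.

If $s>t$, then (9) and the equation for $\boldsymbol\omega$ give
$$N_v(\tau)=\sum_wN_w(s)P_{wv},\qquad \omega_vs-Y_v(\tau)=\sum_wB_w(s)P_{wv}.$$
Hence $N_v(\tau)\le G(s)+(\boldsymbol\Delta P)_v\le G(\tau)+(\boldsymbol\Delta P)_v$.

Since $G(\tau)=B_v(\tau)(t/\tau)^\alpha$, the two cases show that $\boldsymbol\Delta\le\boldsymbol\Delta P$. Therefore $\boldsymbol\Delta=\mathbf 0$. Finally, $\sum_vp_v\omega_v=\lambda$, so $N=\sum_vp_vN_v$ and $q=\sum_vp_vB_v$. ∎

To interpret (10), take a single perfectly mixed buffer with input rate $\lambda$ and output rate $\lambda/\sigma$. There $\partial_\tau N=-(\lambda/\sigma)N/q$, and (10) holds with equality. This buffer is the fluid model of processor sharing with exponential service [8], [9]. So no network covered by Theorem 3 retains old fluid longer than that queue does at load $\sigma$.

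### B. Consequences for Delay

**Corollary 1.** *Under the assumptions of Theorem 3, put $\beta=\sigma-1$ and consider the packets that arrive in $[0,T]$.*

*(a) For $z\ge1$, the fraction still present at time $zT$ is at most $(\beta/\sigma)z^{-1/\beta}$.*

*(b) If $\sigma<2$, then for every node $i$ with $\lambda_i>0$,*
$$\bar D_{\rm avg}\le\frac T2\cdot\frac{\sigma-1}{2-\sigma},\qquad
\bar D_i\le\frac{T}{2-\sigma}\Big(\frac{\lambda}{\lambda_i}\Big)^{\sigma-1}.$$

*(c) For $p>0$, the $p$-th moment of the delay is bounded uniformly over all such networks if and only if $\sigma<1+1/p$.*

*Part (a) and the bound on $\bar D_{\rm avg}$ are best possible, even for static policies on fan-in trees.*

*Proof.* Definition 3 gives $q(\tau)\le\lambda\tau/\alpha$, and (a) follows from (10). When $\sigma<2$, we have $\alpha>2$ and
$$\lambda T\bar D_{\rm avg}=\int_0^Tq(\tau)\,d\tau+\int_T^\infty N(T,\tau)\,d\tau
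\le\frac{\lambda T^2}{\alpha}\Big(\frac12+\frac1{\alpha-2}\Big)=\frac{\lambda T^2}{2}\cdot\frac{\beta}{1-\beta}.$$
By (a), the mean departure time of the packets from node $i$ is at most
$$T\int_0^\infty\min\{1,(\lambda/\lambda_i)z^{-1/\beta}\}\,dz=\frac{T(\lambda/\lambda_i)^\beta}{1-\beta}.$$
This proves (b). Part (a) also bounds the $p$-th moment when $p\beta<1$.

For the converse statements, take the comb with $\kappa=\sigma$ and all $b_l=b$. It has peak load at most $\sigma$, since $\omega_v=\sigma y_v^*$. For $1\le j<L$, one tooth carries a share $b(1-b)^{j-1}$ of the packets, and their stretch is $(1+\beta b)^j$. Let $L\to\infty$ and then $b\to0$. The stretch converges in law to the Pareto distribution $\Pr(S>z)=z^{-1/\beta}$, $z\ge1$.

The fraction in (a) therefore tends to $\int_0^1(r/z)^{1/\beta}dr=(\beta/\sigma)z^{-1/\beta}$. The limit law has mean $1/(1-\beta)$ for $\beta<1$, and its $p$-th moment is infinite for $p\beta\ge1$. Fatou's lemma gives the remaining claims. ∎

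**Corollary 2.** *Let $\mathbf g^*$ be rate-proportional with $\boldsymbol\gamma=(\rho,1,\dots,1)$, and let $\kappa<2$. Consider any dynamic policy that keeps the routing fractions of $\mathbf g^*$ and satisfies $y_v^*\tau\le Y_v(\tau)\le\kappa y_v^*\tau$ for all $v$ and $\tau$. Then $\bar D_{\rm avg}\le D^*/(2-\kappa)$.*

*Proof.* If $\rho\le\kappa$, apply Corollary 1 with $\sigma=\rho$. Otherwise, multiply all arrival rates by $\kappa/\rho$. The same departure processes remain feasible, and the peak load is now at most $\kappa$. The packets that arrived in $[0,T]$ now arrive in $[0,\rho T/\kappa]$ and depart at unchanged times. By Corollary 1, their mean departure time is at most $\rho T/(2\kappa(2-\kappa))$. Hence
$$\frac{\bar D_{\rm avg}}{D^*}\le\frac{\rho/(\kappa(2-\kappa))-1}{\rho-1}\le\frac1{2-\kappa}.\qquad∎$$

Varying the speeds over time therefore does not raise the depth-independent bound of Theorem 1 for these policies.

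## V. Delay Penalty of Link Speedups

We return to static policies in multi-stage networks and allow the links out of a node to have different speeds. A delayed stream can now be placed on a fast link and queued again. This removes the threshold.

Let $\delta=\ln\kappa$, and let
$$d(c\|a)=c\ln\frac ca+(1-c)\ln\frac{1-c}{1-a}$$
be the binary relative entropy. For $a,b,c\in[0,1]$, define
$$
\begin{gathered}
F=c\delta+\ln(1+\varepsilon b)-2\ln(1+\varepsilon a),\\
\Psi_+=F-d(c\|a),\qquad \Psi_-=F-d(c\|b),\qquad
\Lambda(\kappa)=\sup_{a,b,c}\min\{\Psi_+,\Psi_-\}.
\end{gathered}
$$

**Theorem 4.** *Let $\kappa>1$.*

*(a) Every link speedup by $\kappa$ of a rate-proportional policy on $L$ layers satisfies $R\le e^{(L-1)\Lambda(\kappa)}$.*

*(b) For every fixed $\rho\ge\kappa$, there are $L$-layer examples with $\boldsymbol\gamma=(\rho,1,\dots,1)$ and $R=e^{(\Lambda(\kappa)-o(1))L}$ as $L\to\infty$. They have $O(L^3)$ nodes, and in- and out-degrees at most two.*

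*(c) We have $0<\Lambda(\kappa)\le(\ln\kappa)^2$, and $\Lambda(\kappa)\sim(\ln\kappa)^2$ as $\kappa\to1$.*

For fixed $\rho$, equation (2) shows that $\bar D_{\rm avg}/D^*$ has the same exponential rate as $R$. We prove (a) here and defer (b) and (c) to the appendix. The proof applies the chain rule for relative entropy [10] twice, once in each direction along the path.

*Proof of (a).* **Step 1: concavity.** Change variables to $\tilde a=\kappa a/(1+\varepsilon a)$, a bijection of $[0,1]$. Then $1/(1+\varepsilon a)=1-\varepsilon\tilde a/\kappa$, and
$$
\begin{aligned}
\Psi_+&=\ln(1+\varepsilon b)+\ln(1-\varepsilon\tilde a/\kappa)-d(c\|\tilde a),\\
\Psi_-&=c\delta+\ln(1+\varepsilon b)+2\ln(1-\varepsilon\tilde a/\kappa)-d(c\|b).
\end{aligned} \tag{11}
$$
Relative entropy is jointly convex, so both functions are concave in $(\tilde a,b,c)$.

**Step 2: marked paths.** Draw the Markov path of $f$. Given the path, mark its $l$-th link independently with $\xi_l\in\{0,1\}$, where $\xi_l=1$ has probability $(u_{v_lv_{l+1}}-1)/\varepsilon$. The conditional mean of $\kappa^{\xi_l}$ is then the speed of that link. Let $\mathbb P$ be the law of the marked path.

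Write $u_v^+=1+\varepsilon a_v$ and $u_v^-=1+\varepsilon b_v$. By the Markov property,
$$
\begin{aligned}
\mathbb P(\xi_l=1\mid v_1,\xi_1,\dots,v_l)&=a_{v_l},\\
\mathbb P(\xi_l=1\mid v_{l+1},\xi_{l+1},\dots,v_L)&=b_{v_{l+1}}.
\end{aligned} \tag{12}
$$
Equation (2) becomes $R=\mathbb E_{\mathbb P}\,e^W$, where $W=\sum_{l<L}F(a_{v_l},b_{v_{l+1}},\xi_l)$.

**Step 3: change of measure.** Let $\mathbb Q=e^W\mathbb P/R$, so that
$$\ln R=\mathbb E_{\mathbb Q}W-{\rm KL}(\mathbb Q\|\mathbb P).$$
Let $c_l^+$ and $c_l^-$ be the two conditional probabilities in (12), computed under $\mathbb Q$. Apply the chain rule forwards and backwards, and keep only the terms for the marks. This gives
$${\rm KL}(\mathbb Q\|\mathbb P)\ge\sum_l\mathbb E_{\mathbb Q}\,d(c_l^+\|a_{v_l}),\qquad
{\rm KL}(\mathbb Q\|\mathbb P)\ge\sum_l\mathbb E_{\mathbb Q}\,d(c_l^-\|b_{v_{l+1}}).$$
Since $\mathbb E_{\mathbb Q}c_l^\pm=\mathbb E_{\mathbb Q}\xi_l$, we obtain for either sign
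$$\ln R\le\sum_{l<L}\mathbb E_{\mathbb Q}\,\Psi_\pm(a_{v_l},b_{v_{l+1}},c_l^\pm).$$
Average $(\tilde a_{v_l},b_{v_{l+1}},c_l^\pm)$ over $\mathbb Q$ and over $l$. The resulting point is the same for both signs. By Step 1 and Jensen's inequality, both $\Psi_+$ and $\Psi_-$ are at least $(\ln R)/(L-1)$ at that point. This proves (a). ∎

## VI. Extensions and Discussions

### A. Practical Implications

*1) Which errors to avoid.* For a policy with empty middle layers, headroom of $\varepsilon<1$ that preserves the routing fractions costs at most a factor $1/(1-\varepsilon)$ in average delay. The same headroom granted link by link can cost a factor exponential in $L$. By Theorem 4, a per-link tolerance of order $1/\sqrt L$ suffices to keep $R$ bounded.

*2) Where to hold the backlog.* In [1], the freedom in $\boldsymbol\gamma$ is used to spread queue growth over the layers. Theorem 2 shows that this has a cost in robustness: the best depth-independent guarantee on $R$ worsens by the factor $\Gamma^\eta$. Holding the backlog at the ingress and egress layers avoids this factor.

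*3) Shallow networks.* Table I evaluates (4) at small depths. The entries are exact worst cases, rounded, and a particular network may do much better.

| | $L=2$ | $L=3$ | $L=4$ | $L=5$ | $L\to\infty$ |
|---|---|---|---|---|---|
| $\kappa=1.5$ | 1.13 | 1.21 | 1.27 | 1.33 | 2 |
| $\kappa=2$ | 1.25 | 1.45 | 1.62 | 1.78 | $\infty$ |
| $\kappa=4$ | 1.75 | 2.71 | 3.98 | 5.67 | $\infty$ |

*Table I: The largest ratio $\bar D_{\rm avg}/D^*$ under node speedups with $\Gamma=1$.*

### B. Theoretical Limits

*1) Maximum ingress delay.* This metric has no threshold. Every speedup satisfies $S=\rho\prod_{l<L}u^-_{v_{l+1}}/u^+_{v_l}\le\rho\kappa^{L-1}$. In a comb with all $b_l\to1$, the packets entering at $v_1$ approach this bound. Their share of the traffic tends to zero, as Corollary 1(b) requires of any heavily delayed source when $\kappa<2$.

*2) Several classes.* Theorem 3 needs routing that is independent of a packet's past. Take $L$ nodes of unit capacity in series, and fix $0<r<\sigma-1$. Send a class of rate $r$ through all of them, and give each node a one-hop class of rate $\sigma-r$. Every node has offered load $\sigma$. The long class has stretch at least $(\sigma-r)^L$ and share at least $r/(L\sigma)$. The average delay is thus unbounded in $L$ for every $\sigma>1$.

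*3) Duration of the overload.* Our lower bounds rely on later arrivals overtaking the measured packets. They describe overloads that last until those packets have left.

## VII. Conclusion and Future Work

We have quantified the observation of [1] that faster links can increase delay under sustained overload. When routing fractions are preserved, a depth-independent bound exists precisely for speedups below two. Likewise, two is the critical peak load for the mean delay of single-class FIFO fluid networks with fixed routing. When routing fractions may change, every tolerance admits exponential growth with depth, at the exact rate $\Lambda(\kappa)$. Open problems include the worst case at bounded network width, time-varying link speedups, and non-asymptotic versions of Theorem 3 for stochastic networks.

## References

[1] X. Wu, D. Wu, and E. Modiano, "Queueing delay minimization in overloaded networks," arXiv:2312.04054, 2023.

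[2] J. B. Goodman and W. A. Massey, "The non-ergodic Jackson network," *J. Appl. Probab.*, vol. 21, 1984.

[3] H. Chen and A. Mandelbaum, "Discrete flow networks: Bottleneck analysis and fluid approximations," *Math. Oper. Res.*, vol. 16, 1991.

[4] L. Georgiadis and L. Tassiulas, "Optimal overload response in sensor networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[5] M. Macko, K. Larson, and Ľ. Steskal, "Braess's paradox for flows over time," arXiv:1007.4864, 2010.

[6] P. Kleer and G. Schäfer, "The impact of worst-case deviations in non-atomic network routing games," arXiv:1605.01510, 2016.

[7] A. Charny and J.-Y. Le Boudec, "Delay bounds in a network with aggregate scheduling," in *Proc. QofIS*, 2000.

[8] A. Jean-Marie and P. Robert, "On the transient behavior of the processor sharing queue," *Queueing Systems*, vol. 17, 1994.

[9] A. L. Puha, A. L. Stolyar, and R. J. Williams, "The fluid limit of an overloaded processor sharing queue," *Math. Oper. Res.*, vol. 31, no. 2, 2006.

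[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[11] A. Dvoretzky and T. Motzkin, "A problem of arrangements," *Duke Math. J.*, vol. 14, 1947.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## Appendix

### A. Proof of Sharpness in Theorem 2

By Theorem 1, $R_n\to1/\psi(\kappa)$, which settles the case $\Gamma=1$. It also shows that $A_n(u)\to(2-u)/\psi(\kappa)$.

Let $\Gamma>1$. A *block* is a layered fan-in tree with ratios $\gamma_l$ and speeds satisfying (1), in which $\gamma_1=\kappa$ and the root has outgoing speed $\kappa$. Its *value* is the number $h$ at its root. Scaling all its flows does not change the value. A single ingress node is a block of value one.

Fix $\gamma\in(1,\kappa)$ and a block. Form a comb with $n+1$ layers, using the maximizers $b_1,\dots,b_{n-1}$ of (5) and choosing $b_n$ so that $1+\varepsilon b_n=\kappa/\gamma$. Replace each ingress node of the comb by a suitably scaled copy of the block. In the copy at the start of the spine, lower the speed of the root to $1$, which preserves (1). Give the new layers ratio $1$, except for the last, which gets ratio $\gamma$.

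The new root has $u^-=\kappa/\gamma$, so (1) permits $u^+=\kappa$, and we again have a block. By (3), the value has been multiplied by
$$\frac\kappa\gamma\,A_n\Big(\frac\kappa\gamma\Big)\ \xrightarrow[n\to\infty]{}\ \frac{\psi(\kappa/\gamma)}{\psi(\kappa)}.$$

For large $m$, perform this operation $m$ times with $\gamma=\Gamma^{1/m}$. Then attach an egress node to the root by one link, so that $R$ equals the final value. The middle ratios have product $\Gamma$, and $R$ is arbitrarily close to $\big(\psi(\kappa\Gamma^{-1/m})/\psi(\kappa)\big)^m$. As $m\to\infty$, this tends to $\Gamma^\eta$, since $-\kappa\psi'(\kappa)/\psi(\kappa)=\eta$.

To gain the remaining factor, replace the single last link by an optimal comb with $n'$ layers. As before, substitute copies of the final block for its ingress nodes, and give all its later layers ratio $1$. This leaves $\Gamma$ unchanged and multiplies $R$ by $R_{n'}$, which tends to $1/(1-\varepsilon^2)$. ∎

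### B. Proof of Theorem 4(b)

By (11), $\min\{\Psi_+,\Psi_-\}$ is concave in $(\tilde a,b,c)$ and finite on the open cube. Its supremum is therefore approached at interior points. Replacing $a$ by $\min\{a,c\}$ and $b$ by $\max\{b,c\}$ does not decrease it. So it suffices to fix $0<a\le c\le b<1$ and construct networks with
$$\liminf_{L\to\infty}\frac{\ln R}{L}\ge\min\{\Psi_+,\Psi_-\}(a,b,c). \tag{13}$$

**The network.** Let $n=L-3$ and $k=\lfloor cn\rfloor$. Put
$$\pi(i,j)=\Big(\frac ab\Big)^i\Big(\frac{1-a}{1-b}\Big)^j,\qquad H=\max\{1,\pi(k,n-k)\}.$$
Create a *lattice node* $(i,j)$ in layer $i+j+2$ whenever $i,j\ge0$, $i+j\le n$ and $\pi(i,j)\le H$. Give it four ports, with the following reference flows before normalization:

| | fast (speed $\kappa$) | slow (speed $1$) |
|---|---|---|
| input | $b\,\pi(i,j)$ | $(1-b)\,\pi(i,j)$ |
| output | $a\,\pi(i,j)$ | $(1-a)\,\pi(i,j)$ |

Join the fast output of $(i,j)$ to the fast input of $(i+1,j)$, and its slow output to the slow input of $(i,j+1)$, whenever those nodes exist. The flows match by the definition of $\pi$.

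Feed each remaining input by a private path from a new node in layer $1$. Drain each remaining output by a private path to a new node in layer $L$. Every private path has the flow and the speed of its port.

The result is a conserved flow of value $Z\le\sum\pi(i,j)\le(n+1)^2H$, which we normalize to obtain $f$. There are $O(L^3)$ nodes, and all in- and out-degrees are at most two. Take $\boldsymbol\gamma=(\rho,1,\dots,1)$. Condition (1) holds at ingress nodes because $\rho\ge\kappa$, and with equality inside private paths. At lattice nodes it holds because $u^+=1+\varepsilon a\le1+\varepsilon b=u^-$.

**Counting paths.** We use the rotation argument of the cycle lemma [11]. Take a sequence of $k$ fast and $n-k$ slow steps. Let $z_0=0,z_1,\dots,z_n$ be the successive values of $\ln\pi$ along it, and rotate it to start at an index $m$ where $z_m$ is maximal. The new partial sums have the form $z_i-z_m\le0$ or $z_n-z_m+z_i\le z_n$. Thus the rotated path stays in $\{\pi\le H\}$. At least $\binom nk/n$ paths from $(0,0)$ to $(k,n-k)$ therefore lie in the network.

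**Evaluating $R$.** The Markov path of $f$ follows each of these paths with probability $a^k(1-a)^{n-k}/Z$. In the product (2):

- the $n$ lattice links together contribute $\kappa^k\big((1+\varepsilon b)/(1+\varepsilon a)^2\big)^n$;
- the link entering the lattice contributes at least $\kappa^{-1}$;
- the link leaving the lattice contributes at least $\kappa^{-2}$.

These are all $L-1$ links of the path. By the definition of $H$,
$$R\ge\frac{\binom nk\,\kappa^{k}}{\kappa^3n(n+1)^2}
\Big(\frac{1+\varepsilon b}{(1+\varepsilon a)^2}\Big)^n
\min\big\{a^k(1-a)^{n-k},\ b^k(1-b)^{n-k}\big\}.$$
Stirling's formula now gives (13). ∎

### C. Proof of Theorem 4(c)

**Positivity.** Take $a\in(0,1)$ and $b=c=\tilde a$, so that $b>a$. By (11), $\Psi_+=\ln\frac{1+\varepsilon b}{1+\varepsilon a}>0$. Also $\Psi_-=\Psi_++d(c\|a)>0$.

**Upper bound.** Let $M_a(s)=\ln(1-a+ae^s)$, so that $F=c\delta+M_b(\delta)-2M_a(\delta)$. For every real $s$, we have $d(c\|a)\ge cs-M_a(s)$. Apply this to $d(c\|a)$ with $s=3\delta$, and to $d(c\|b)$ with $s=-3\delta$. The terms in $c$ cancel, leaving
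$$\tfrac23\Psi_++\tfrac13\Psi_-\le\Big[\tfrac23M_a(3\delta)-2M_a(\delta)\Big]+\Big[M_b(\delta)+\tfrac13M_b(-3\delta)\Big].$$
As in Hoeffding's lemma [12], $M_a''\le\frac14$. So $M_a(s)-s^2/8$ is concave and vanishes at zero, and $M_a(s)/s-s/8$ is nonincreasing on $\mathbb R\setminus\{0\}$. The same holds for $M_b$. Comparing $s=3\delta$ with $s=\delta$ bounds the first bracket by $\delta^2/2$. Comparing $s=\delta$ with $s=-3\delta$ bounds the second by $\delta^2/2$. Hence $\Lambda\le\delta^2$.

**Lower bound as $\kappa\to1$.** Take $c=\frac12$, $a=\frac12-\frac34\delta$ and $b=\frac12+\frac34\delta$. Then $M_a(\delta)=a\delta+\delta^2/8+O(\delta^3)$, and likewise for $b$. Thus $F=\frac{17}8\delta^2+O(\delta^3)$, while $d(c\|a)=d(c\|b)=\frac98\delta^2+O(\delta^4)$. Hence $\Lambda\ge\delta^2-O(\delta^3)$. ∎
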